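# The number of modes of location-scale-shape mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew-normal kernels have been proposed for mixture models because they can describe multimodal data with fewer components than Gaussian kernels. We study how large this saving can be, measured by the number of modes. A univariate mixture of $k\ge1$ Gaussians has at most $k$ modes. We prove that one additional skew-normal component raises the maximum to exactly $2k$. No fixed number of skewed components does asymptotically better: for every fixed $m\ge1$, the maximum for $k$ Gaussian and $m$ skew-normal components is $2k+O(\sqrt{k\log k})$. If there are $k\ge4$ components and all may be skewed, the maximum lies between $3k-6$ and $2(k+1)^3$. Weights, locations, scales and shapes are unrestricted, and our examples use widely separated scales and large shape parameters. The bounds extend to mixtures rounded to the positive integers.

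**Keywords:** multimodality; number of clusters; rounded mixtures; sign changes; skew-normal distribution

## 1 Introduction

A finite mixture writes a univariate density as
$$
f(x)=\sum_{h}\pi_h K(x;\theta_h),\qquad \pi_h>0,\quad \sum_h\pi_h=1, \tag{1}
$$
and its components are often read as sub-populations. With Gaussian kernels the shape of $f$ constrains this reading, because there are never more modes than components (Silverman, 1981; Carreira-Perpiñán and Williams, 2003).

An asymmetric sub-population may use up several Gaussian components. This has motivated mixtures of skew-normal kernels (Lin et al., 2007; Frühwirth-Schnatter and Pyne, 2010). Canale and Scarpa (2013) mix over location, scale and shape with a Dirichlet process, and study the support of the prior and the consistency of the posterior. The practical advantage they report is parsimony. Their model typically occupies fewer clusters than the Gaussian one, and for the galaxy data the number of clusters agrees with the number of visible modes. These findings are empirical, and here we ask how far they can be pushed. How few components can produce $N$ modes, once skewness is allowed?

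Much of the literature on modes concerns multivariate Gaussian mixtures (Améndola et al., 2020; Nguyen, 2026). For other kernels, Kemperman (1991) characterizes the families all of whose mixtures have a limited number of modal intervals, while Došlá (2009) and Alexandrovich et al. (2013) give results for two components. General properties of the skew-normal density do not settle our question. Indeed, Polyanskiy and Wu (2020, Section 5.5) construct $k$ analytic, strongly log-concave densities with a mixture that has order $k^2$ modes.

We find that a single skewed component halves the requirement: for $N\ge2$, exactly $\lceil N/2\rceil+1$ components are needed. The skewed component allows almost every Gaussian component to produce two modes, one on each side of it. One might expect $m$ skewed components to multiply the number of modes by a factor that grows with $m$. Our main theorem shows that the factor is asymptotically 2 for every fixed $m\ge1$. The restriction to fixed $m$ cannot be dropped, since about $N/3$ components suffice when almost all are skewed.

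Section 2 introduces the models and a lattice version of them. Section 3 gives the bounds, Section 4 a numerical example, and Section 5 a discussion. The longer proofs are in the Appendix.

## 2 Models

### 2.1 The skew-normal distribution

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The law $SN(\xi,\omega,\lambda)$ of Azzalini (1985) has density
$$
f_{SN}(x;\xi,\omega,\lambda)=\frac2\omega\,\phi\Big(\frac{x-\xi}\omega\Big)\,\Phi\Big(\lambda\frac{x-\xi}\omega\Big),
$$
with $\xi,\lambda\in\mathbb R$ and $\omega>0$. It is log-concave, hence unimodal, and it is Gaussian when $\lambda=0$. With $\delta=\lambda/\sqrt{1+\lambda^2}$ and independent standard normal $Z$ and $V$, it is the law of
$$
\xi+\omega\delta|Z|+\omega\sqrt{1-\delta^2}\,V. \tag{2}
$$

### 2.2 Mixtures of skew-normals

A mixture (1) is of *type $(k,m)$* if it has $k$ Gaussian components and $m$ further skew-normal components, all with arbitrary parameters. A *mode* is a local maximum. We write $M(k,m)$ for the supremum of the number of modes over mixtures of type $(k,m)$.

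Such a density is analytic. It has at least $N$ modes if and only if $f'$ takes the signs $+,-,\dots,+,-$ at some $2N$ increasing points. The number of modes therefore cannot drop when the parameters change slightly, or when a component of small weight is added. In particular, $M$ is nondecreasing in both arguments. Normalizing constants play no role, and we call a positive multiple of a normal density a *Gaussian function*.

### 2.3 Mixtures of rounded skew-normals

The rounded model of Canale and Dunson (2011), with unit thresholds, gives the count $j\ge1$ probability $\bar f(j)=\int_j^{j+1}f$. We define the number of modes of $\bar f$ as the number of runs of negative terms in $\{\bar f(j+1)-\bar f(j)\}_{j\ge1}$, after zeros are deleted. The count 0 is left out because it collects the whole left tail.

### 2.4 Lattice mixtures

For a finitely supported sequence $v$ on $\mathbb Z$, let $S(v)$ be its number of sign changes after zeros are deleted. Let $S(v;I)$ be the same count on an interval $I$. Put
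$$
Av(i)=\{v(i)+v(i+1)\}/2,\qquad \Delta v(i)=v(i)-v(i-1).
$$
We use two elementary facts.

**(F1)** $S(Av)\le S(v)$. Indeed, $Av$ is obtained by inserting midpoints and deleting the original entries.

**(F2)** Altering two adjacent entries increases $S$ by at most 2. Between the nearest unaltered nonzero entries there are at most three sign changes, and their parity is fixed. If one side has no such entry, there are at most two.

A *lattice mixture of type $(k,m)$* is a sequence obtained from $p=0$ by finitely many operations of the following kinds.

1. Apply $A$ to $p$ and to every latent sequence present.
2. Add a positive point mass to $p$. This is done $k$ times.
3. Create a *latent sequence*, equal to a positive point mass. This is done $m$ times.
4. *Cut* a latent sequence $B$ that has been averaged an even number of times, and so is binomial with a single peak $x$. That is, add its restriction to $\{i\ge x\}$ or to $\{i\le x\}$ to $p$, and discard $B$. Each latent sequence is cut once.

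Introducing the components in order of decreasing variance is the device of Carreira-Perpiñán and Williams (2003) and Kalai et al. (2010). The latent sequences extend it to the representation (2).

**Lemma 1.** *If a mixture of type $(k,m)$ has at least $N$ modes, then some lattice mixture $p$ of the same type has $S(\Delta p)\ge2N-1$.*

## 3 Bounds on the number of modes

The Gaussian result is $M(k,0)=k$. Our first theorem gives the exact effect of one skewed component.

**Theorem 1.** *For every $k\ge1$, $M(k,1)=2k$.*

In the extremal mixture, $k-1$ Gaussians of very different scales share an inflection point. The remaining Gaussian cancels their total slope there. The skewed component, which is nearly half-normal, then makes the density decreasing immediately on both sides of that point. Each of the $k-1$ Gaussians interrupts this descent twice.

When many components are skewed, each can use its steep side for two modes and its long side for a third.

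**Theorem 2.** *For every $k\ge4$, $\;3k-6\le M(0,k)\le2(k+1)^3$.*

We now turn to a fixed number of skewed components. Cuts make the density agree with different sequences on different intervals, so we need to count sign changes piece by piece. For sequences $v_1,\dots,v_n$, let
$$
P(v_1,\dots,v_n)=\max\sum_{j=1}^nS(v_j;I_j),
$$
where the maximum is over partitions of $\mathbb Z$ into consecutive, possibly empty, intervals $I_1,\dots,I_n$.

Unlike $S$, the count $P$ can increase under averaging. A new component may create two sign changes in each of the $n$ sequences, and averaging may then move them towards different intervals. The next lemma shows that, in the long run, only two of these $n$ pairs can be used.

**Lemma 2.** *For all $n,d\ge1$ there is a constant $C$ with the following property. Let $K\ge2$, and let $v_1,\dots,v_n$ be finitely supported sequences with $S(v_j)\le K$ and $S(v_i-v_j)\le d$ for all $i,j$. Apply to all of them the same finite list of operations, each being either $A$ or the addition of a sequence supported on two adjacent indices. If there are $b\le K$ additions, the resulting sequences satisfy*
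$$
P(\tilde v_1,\dots,\tilde v_n)\le P(v_1,\dots,v_n)+4b+C\sqrt{K\log K}.
$$

The statement was suggested by the second main theorem for small functions in Nevanlinna theory (Steinmetz, 1986), where the constant 2 is also independent of the number of targets. The proof does not use that theory. Our main result follows from the lemma.

**Theorem 3.** *For every $m\ge1$ there is a constant $C_m$ such that, for all $k\ge2$,*
$$
2k\le M(k,m)\le2k+C_m\sqrt{k\log k}.
$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound, follow the construction of a lattice mixture of type $(k,m)$. At any stage, a *branch* is a sequence $\Delta(p+\sum_{B\in\mathcal B}B)$, where $\mathcal B$ is a subset of the latent sequences present. Let $P_n$ be the maximum of $P$ over $n$-tuples of branches, with repetitions allowed. Initially $P_n=0$, and at the end $P_1=S(\Delta p)$.

After operation 2 or 3, every branch differs from a previous branch in at most two adjacent entries. Hence $P_1$ grows by at most 2, and $P_n$ by at most 4. After a cut at $x$, every branch agrees with one previous branch on $\{i<x\}$ and with another on $\{i>x\}$. Hence the new $P_n$ is at most the old $P_{n+1}$ plus 2. Since $P_2\le2P_1$, these remarks and (F1) give, at all stages,
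$$
P_1\le K:=2^m(2k+2m+2).
$$

The difference of two branches is a signed sum of at most $m$ sequences $\Delta B$. By (F1) and (F2) it has at most $2m$ sign changes.

Operations 3 and 4 divide the construction into $2m+1$ periods, within which all branches undergo the same operations. Apply Lemma 2 to each period, with $d=2m$ and with $n$ equal to one plus the number of later cuts. There are $k$ additions in total, so
$$
S(\Delta p)\le4k+6m+(2m+1)C\sqrt{K\log K},
$$
where $C$ depends only on $m$. Lemma 1 completes the proof. ∎

Inverting the three theorems answers the question of the Introduction.

**Corollary 1.** *Let $k_m(N)$ be the least total number of components in a skew-normal mixture with at least $N\ge4$ modes and at most $m$ nonzero shape parameters. Then $k_0(N)=N$ and $k_1(N)=\lceil N/2\rceil+1$. For every fixed $m\ge1$,*
$$
k_m(N)=N/2+O(\sqrt{N\log N}).
$$
*With no restriction on $m$, the least number lies between $(N/2)^{1/3}-1$ and $\lceil N/3\rceil+2$.*

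The discrete case requires no further work.

**Corollary 2.** *The largest number of modes of a rounded mixture of type $(k,m)$, in the sense of Section 2.3, is $M(k,m)$.*

*Proof.* By the mean value theorem, $\bar f(j)=f(x_j)$ for some $x_j\in(j,j+1)$, so $\bar f$ has no more modes than $f$. Conversely, let $f_T(x)=f\{(x-T^2)/T\}/T$. For $j=\lfloor T^2+Ty\rfloor$ we have $T^2\{\bar f_T(j+1)-\bar f_T(j)\}\to f'(y)$ as $T\to\infty$. Thus $\bar f_T$ has as many modes as $f$ for large $T$. ∎

## 4 A numerical example

The case $k=2$ of Theorem 1 is attained by
$$
\tfrac{200}{206}\,N(5,5^2)+\tfrac1{206}\,N(-0.1,0.1^2)+\tfrac5{206}\,SN(0,1,30).
$$
Its density is proportional to
$$
F(x)=4e^{-(x-5)^2/50}+e^{-50(x+0.1)^2}+e^{-x^2/2}\Phi(30x).
$$
The following values, given to two significant digits, show that these three components produce four modes.

| $x$ | −0.2 | −0.07 | 0 | 0.1 | 0.3 | 1 | 3 | 10 |
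|---|---|---|---|---|---|---|---|---|
| $F'(x)$ | 6.5 | −1.1 | 6.4 | −2.2 | 0.18 | −0.14 | 0.26 | −0.49 |

## 5 Discussion

Under Gaussian kernels, evidence for $N$ modes is evidence for at least $N$ sub-populations. Under skew-normal kernels this inference can fail by a factor approaching two if one sub-population is skewed, and approaching three if many are. The sets of parameters with that many modes are open. They therefore have positive probability under any prior with full support on mixtures of the given type.

The surplus modes are necessarily shallow. Suppose a mode $y$ satisfies $f(y)>f(x_-)+f(x_+)$, where $x_\pm$ are the neighbouring antimodes or $\pm\infty$. Then some component is larger at $y$ than at both $x_-$ and $x_+$, so its own mode lies between them. Hence there are no more such modes than components.

We have not determined the order of growth of $M(0,k)$, nor whether the error term in Theorem 3 can be replaced by a constant depending on $m$. The corresponding maxima under a fixed bound on the shape parameters also remain to be found.

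## Appendix

### Proof of Lemma 1

After a small perturbation, the $m$ shape parameters are nonzero. Fix a small $\epsilon>0$.

Represent a Gaussian component of weight $\pi$ and scale $\omega$ by a point mass $\pi$, averaged $\lfloor4\omega^2/\epsilon^2\rfloor$ times. Represent a skewed component by a latent mass $2\pi$, averaged $2\lfloor2\omega^2\delta^2/\epsilon^2\rfloor$ times. Cut it, keeping the side given by the sign of $\lambda$, and average it $\lfloor4\omega^2(1-\delta^2)/\epsilon^2\rfloor$ more times. Schedule the operations so that all components finish together. Choose each starting point so that the centre of the uncut binomial would finish within distance 1 of $\xi/\epsilon$.

By the central limit theorem and (2), the measure with mass $p(i)$ at $\epsilon i$ converges weakly to $f$ as $\epsilon\to0$. For smooth, compactly supported $g$, summation by parts gives
$$
\epsilon^{-1}\sum_i\Delta p(i)\,g(\epsilon i)\longrightarrow\int f'g.
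$$
Apply this to $2N$ nonnegative bump functions, supported in disjoint intervals on which $f'$ has alternating signs. ∎

### Proof of Theorem 1

*Upper bound.* For a nonnegative, finitely supported sequence $q$, let $\nu(q)$ be the number of negative runs of $\Delta q$. If $q\ne0$, then $S(\Delta q)=2\nu(q)-1$. By (F1) and (F2), averaging does not increase $\nu$, and a point mass increases it by at most 1.

Consider a lattice mixture of type $(k,1)$. Let $g$ be the value of $p$ just before $B$ is cut at $x$, and suppose $k'$ point masses have been added to $p$ by then. Then $\nu(g)\le k'$ and $\nu(g+B)\le k'+1$. By symmetry, assume that the cut produces $q=g+B\mathbf 1_{\{i\ge x\}}$.

Let $L_1$ count the negative runs of $\Delta g$ on $\{i<x\}$, and $L_2$ those of $\Delta(g+B)$ on $\{i\ge x\}$. The sequence $\Delta q$ agrees with the first on $\{i<x\}$ and with the second on $\{i>x\}$, and $\Delta q(x)\ge\Delta(g+B)(x)$. Hence $\nu(q)\le L_1+L_2$.

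If $L_2\le1$, then $\nu(q)\le k'+1$. If $L_2\ge2$, then $\Delta(g+B)(i)>0$ for some $i>x$. Since $\Delta B(i)\le0$, also $\Delta g(i)>0$, so $\Delta g$ has a negative run beyond $i$. Thus $L_1\le k'-1$ and $\nu(q)\le2k'$.

The final sequence therefore satisfies $\nu(p)\le\max(2k',k'+1)+k-k'\le2k$, and Lemma 1 applies.

*Lower bound.* For $k=1$, take two distant components. For $k\ge2$, apply Lemma 3 below with $u(y)=e^{-(y+1)^2/2}$ and $r=k-1$. ∎

**Lemma 3.** *Let $u(y)$ be either $e^{-(y+1)^2/2}$ or $\Phi(-y)$, and let $r\ge1$ and $D>1$. There are a Gaussian function $\gamma$, a positive multiple $H_\lambda$ of a skew-normal density, and numbers $\rho_j,b_j>0$ with $b_1=1$ and $b_{j+1}\le b_j/D$, such that the derivative of*
$$
\gamma(x)+H_\lambda(x)+\sum_{j=1}^rb_j\,u(x/\rho_j) \tag{3}
$$
*takes the signs $+,-,\dots,+,-$ at $4r+4$ increasing points.*

*Proof.* In both cases $u'$ is bounded, vanishes at infinity, and has a unique minimum $-c<0$, attained at 0. Thus $\psi=u'+c$ is positive away from 0, tends to $c$ at infinity, and satisfies $\psi(0)=\psi'(0)=0$.

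Fix $0<\kappa<\psi(1)$. Choose $s>1$ with $\kappa se^{-1/2}>\sup\psi$, and then $x_*>s$ with $\psi(x_*)>\kappa x_*e^{-x_*^2/(2s^2)}$. Put
$$
H(x)=\kappa s^2e^{-x^2/(2s^2)}\mathbf 1_{\{x>0\}}.
$$
By induction on $r$ we construct $G=\gamma+\sum_{j\le r}b_ju(\cdot/\rho_j)$ with two properties.

(a) $G'(0)=0$, $\gamma'(0)>0$ and $0<G''(0)<\kappa$.

(b) $(G+H)'$ takes the signs $+,-,\dots,+,-$ at $2r$ increasing negative points, and the signs $-,+,\dots,+,-$ at $2r+3$ increasing positive points.

Property (a) makes $(G+H)'$ negative near 0 on both sides, since its one-sided slopes are $G''(0)>0$ and $G''(0)-\kappa<0$.

For $r=1$, take $b_1=\rho_1=1$. Let $\gamma$ have centre $2L$ and scale $L$, normalized by $\gamma'(0)=c$. Then $G'(0)=0$ and $G''(0)=3c/(2L)$, so (a) holds for large $L$. As $L\to\infty$, $\gamma'\to c$ pointwise and $(G+H)'\to\psi+H'$ away from 0. This limit is positive at $-1$, $1$ and $x_*$, and negative at $s$. Also $(G+H)'<0$ beyond $2L$. Together with the signs near 0, this gives (b).

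For the inductive step, fix $a$ with $a\psi(\pm1)>\kappa$, and set
$$
G_\rho(x)=G(x)+a\rho^2u(x/\rho)+a\rho c\,\gamma(x)/\gamma'(0).
$$
The last term only changes the weight of $\gamma$. We have $G_\rho'(0)=0$ and $G_\rho''(0)=G''(0)+O(\rho)$, while $G_\rho'-G'=O(\rho)$ uniformly. So for small $\rho$, property (a) and the previous signs persist. Moreover,
$$
\lim_{\rho\to0}\rho^{-1}(G_\rho+H)'(\pm\rho)\ge a\psi(\pm1)-\kappa>0.
$$
Each side of the origin therefore gains one positive point and, closer to 0, one negative point. This proves (b) for $r+1$. The new coefficient $b_{r+1}=a\rho^2$ is as small as we wish.

Finally, let $H_\lambda(x)=\kappa s^2e^{-x^2/(2s^2)}\Phi(\lambda x/s)$. As $\lambda\to\infty$, $H_\lambda'(x)\to H'(x)$ for $x\ne0$, and $H_\lambda'(0)\to+\infty$. For large $\lambda$, the $4r+3$ signs in (b) persist and a positive sign is inserted at 0. ∎

### Proof of Theorem 2

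*Lower bound.* Take (3) with $u(y)=\Phi(-y)$, $r=k-3$ and $D=(5r)^2$. Choose a wide Gaussian function $\Gamma$, centred far to the left, with $-1/2<\Gamma'<-1/4$ on $[-5r,0]$. Define
$$
F_T(x)=\gamma(x)+H_\lambda(x)+\Gamma(x/T)+\sum_{j=1}^rb_j\,e^{-x^2/(2T^2b_j^2)}\,\Phi(-x/\rho_j).
$$
This is a positive combination of $k$ skew-normal densities. As $T\to\infty$, $F_T'$ converges pointwise to the derivative of (3). So $F_T$ has at least $2r+2$ modes in a fixed bounded interval.

For fixed $y<0$,
$$
TF_T'(Ty)\longrightarrow\Gamma'(y)+\sum_{j=1}^r\chi(|y|/b_j),\qquad \chi(z)=ze^{-z^2/2}\le\min(z,1/z).
$$
At $y=-b_j$ the sum is at least $e^{-1/2}>1/2$, so the limit is positive. At $y=-5rb_j$ and at $y=-b_r/(5r)$, each term of the sum is at most $1/(5r)$, so the limit is negative. To the left of the centre of $\Gamma$ it is positive. For large $T$ this gives $r+1$ further modes, for a total of $3r+3=3k-6$.

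*Upper bound.* We use the Wronskian method of Voorhoeve and van der Poorten (1975); see also Koiran et al. (2015). Write $f=\sum_{h\le k}g_h\Phi(\ell_h)$, with $g_h$ Gaussian functions and $\ell_h$ affine. From the list
$$
g_1',\dots,g_k',\ \{g_1\Phi(\ell_1)\}',\dots,\{g_k\Phi(\ell_k)\}'
$$
delete each function that lies in the span of its predecessors. Let $u_1,\dots,u_N$, with $N\le2k$, be the shortest initial part of the remaining list whose span contains $f'$. Let $W_j$ be the Wronskian of $u_1,\dots,u_j$, with $W_0=1$. By analyticity and linear independence, $W_j\not\equiv0$.

The $i$th derivative of $g_h\Phi(\ell_h)$ is $g_h^{(i)}\Phi(\ell_h)+q_{h,i}\,g_h\phi(\ell_h)$, where $q_{h,i}$ is a polynomial of degree less than $i$. Column operations remove the first term from $W_j$. After a positive factor is extracted from each column, row $i$ consists of polynomials of degree at most $i$. Hence $Z(W_j)\le j(j+1)/2$, where $Z$ counts distinct real zeros.

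Let $U_j$ be the Wronskian of $u_1,\dots,u_j,f'$. Then $U_0=f'$, and $U_{N-1}$ is a nonzero multiple of $W_N$. Jacobi's identity reads $(U_j/W_{j+1})'=W_jU_{j+1}/W_{j+1}^2$. Rolle's theorem, applied between the zeros of $W_{j+1}$, gives
$$
Z(U_j)\le Z(U_{j+1})+Z(W_j)+2Z(W_{j+1})+1,\qquad 0\le j\le N-2.
$$
Summing, $Z(f')\le N-1+N(N+1)(N+2)/2$. The number of modes is at most
$$
\{Z(f')+1\}/2\le k+k(k+1)(2k+1)\le2(k+1)^3. \qquad ∎
$$

### Proof of Lemma 2

Throughout, $C$ denotes constants that depend only on $n$ and $d$. We may assume that $K$ is large, since the left side is at most $3nK$. The plan is to encode the zeros as a word, and to replace the maximum in $P$ by a signed exponential sum that is unchanged when zeros pass each other.

**Step 1: a generic polygon.** Take a window $\{0,\dots,N\}$ so large that, throughout the process, all sequences vanish outside it and near its ends. Join the points $a_i=(v_1(i),\dots,v_n(i))\in\mathbb R^n$ by segments. We also write $v_j$ for the $j$th coordinate along this polygon.

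Averaging is performed by sliding $a_i$ halfway to $a_{i+1}$, successively for $i=1,\dots,N-1$. An addition translates two adjacent interior vertices by multiples of $(1,\dots,1)$.

We perturb the initial polygon as follows. Replace $a_N$ by a small generic point. Then, for $i=N-1,\dots,0$, move $a_i$ slightly towards the new $a_{i+1}$. Each function $v_j$ or $v_i-v_j$, $i\ne j$, keeps its sign at vertices where it was nonzero, and elsewhere takes its sign at the next vertex. This adds at most one sign change on any interval.

Slides and additions are invertible affine maps of the list of vertices. So after a further small perturbation, every slide is in general position with respect to the hyperplanes $v_j=0$ and $v_i=v_j$. This means that during a slide finitely many events occur, one at a time. In each, either the moving vertex crosses a single hyperplane, or the edge behind it crosses an intersection of codimension two.

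Let $Q$ be the maximum, over divisions of the current polygon into $n$ consecutive arcs, of the sum over $j$ of the number of zeros of $v_j$ on the $j$th arc. Its initial value satisfies $Q_0\le P(v_1,\dots,v_n)+3n$. For small perturbations its final value is at least $P(\tilde v_1,\dots,\tilde v_n)$. It therefore suffices to show that, at every moment between events,
$$
Q\le Q_0+4\beta+E_n,\qquad E_n=O(\sqrt{K\log K}), \tag{4}
$$
where $\beta$ is the number of additions so far. We use induction on $n$. The case $n=1$ holds with $E_1=0$, since slides create no zeros and an addition creates at most two. Let $n\ge2$.

**Step 2: the word and its moves.** Reading along the polygon, write the letter $z_j$ at each zero of $v_j$, and the letter $t_j$ at each zero of $v_j-v_{j+1}$. Call $\{z_j,z_{j+1},t_j\}$ the *$j$th triple*, for $1\le j<n$. If two of its three functions vanish at a point, so does the third. Hence the word changes only by the following moves.

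1. Two adjacent letters that share no triple are exchanged.
2. Three adjacent letters that form a triple are reversed.
3. Two adjacent equal letters are deleted.
4. At an addition, a block of at most $6n$ letters is replaced by another such block. The number of each $t_j$ is unchanged, and the number of each $z_j$ changes by $-2$, $0$ or $2$.

Moves 1 and 2 arise from intersections of codimension two. A sliding vertex crosses a hyperplane only by reaching a zero on the edge ahead of it, so that event either leaves the word unchanged or is move 3. Move 4 concerns three edges whose outer endpoints are fixed.

The word always has at most $CK$ letters, of which at most $C$ are $t$-letters. Moves 3 and 4 occur at most $CK$ times in total, and $t$-letters are deleted at most $C$ times. We have no bound on the number of moves 1 and 2.

**Step 3: markings.** A *gap* is a position between consecutive letters or at an end of the word. For a gap $x$, let $h_j(x)$ be the number of letters $z_j$ to its left minus the number of letters $z_{j+1}$ to its left. Dividing the polygon at gaps $x_1\le\dots\le x_{n-1}$ gives the count
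$$
\#z_n+\sum_{j<n}h_j(x_j), \tag{5}
$$
where $\#z_n$ is the total number of letters $z_n$.

Extend $h_j$ to the letters of the $j$th triple. At $z_j$ or $z_{j+1}$, take the mean of its values at the two adjacent gaps. At $t_j$, take their common value, plus $1/2$ if $|v_j|-|v_{j+1}|$ passes from positive to negative there, and minus $1/2$ otherwise.

A *marking* $\sigma$ is a choice of letters $\sigma_1<\dots<\sigma_{n-1}$ of the word, with $\sigma_j$ in the $j$th triple. Its *score* $s(\sigma)$ is (5) evaluated at these letters. Its *weight* $w(\sigma)$ is a product, with a factor $1/2$ for each $z$-letter and a factor $-1$ for each $t$-letter. As an auxiliary device, we also allow marks at gaps, with factor 1. Unless stated otherwise, sums run over markings with no mark at a gap.

Put
$$
\eta=\sqrt{(\log K)/K},\qquad R=\lceil\eta^{-1}\log(1/\eta)\rceil,\qquad \theta=Q_0+4\beta+E_{n-1}+R+n.
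$$
Call $\sigma$ *tight* if, for some $1\le j\le n$, at most $R$ letters $z_j$ lie strictly between $\sigma_{j-1}$ and $\sigma_j$. Here $\sigma_0$ and $\sigma_n$ are the ends of the word. Dropping that coordinate $v_j$ and applying the inductive hypothesis to the others shows that
$$
s(\sigma)\le\theta\quad\text{for every tight }\sigma. \tag{6}
$$

Define
$$
\Xi=\sum_\sigma w(\sigma)\big(e^{\eta\{s(\sigma)-\theta\}}-1\big)_+ .
$$
Initially $\Xi=0$, because all scores are at most $Q_0+n$.

**Step 4: moves 1 and 2 preserve $\Xi$.** Markings with two marks among the moving letters are tight, and contribute zero by (6). In move 1, all other markings keep their scores. In move 2 for the $j$th triple, only markings whose $j$th mark is one of the three letters can change score.

We claim that $h_j$ has the same value at these three letters, in any of their orders. If $z_{j+1}$ immediately precedes $t_j$, then $|v_j|>|v_{j+1}|$ between them. If $z_j$ immediately follows $t_j$, then $|v_j|<|v_{j+1}|$ between them. In both cases the correction at $t_j$ is $+1/2$. Let $h$ be the value at the gap before the three letters. Then all three have value $h+1/2$ in each of the orders
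$$
z_jz_{j+1}t_j,\qquad t_jz_jz_{j+1},
$$
and all three have value $h-1/2$ in the order $z_{j+1}t_jz_j$. Exchanging the roles of $z_j$ and $z_{j+1}$ gives the other three orders.

The three factors are $1/2$, $1/2$ and $-1$. So for each choice of the other marks, the three contributions cancel, both before and after the move.

**Step 5: no single position carries much mass.** Call $|w(\sigma)|e^{\eta\{s(\sigma)-\theta\}}$ the *mass* of $\sigma$. Let $Y$ be the total mass of all markings. Let $Y_j(x)$ be the total mass when the $j$th mark is placed at the gap $x$ and the others at letters. Each of these sums has at most $\Lambda=CK^{n-1}$ terms, and tight terms have mass at most 1.

Suppose that $\sigma$ is not tight and that $\sigma_j$ is a gap or a $t$-letter. We can then move $\sigma_j$ to any of the $R$ nearest letters $z_j$ or $z_{j+1}$, on either side, without reaching another mark. Moving it to the $i$th such letter lowers the score by at most $i$. The $2R$ resulting markings therefore have total mass at least that of $\sigma$ times
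$$
2\cdot\frac12\sum_{i=1}^Re^{-\eta i}\ge\frac{1-\eta}{e^\eta-1}\ge\frac1{\eta+C\eta^2}.
$$
This has two consequences.

**(A)** The markings that use a $t$-letter contribute at most $C\eta Y+C\Lambda$ to $Y$, and at most $C\eta Y_j(x)+C\Lambda$ to $Y_j(x)$. To see this, move the mark away from each of the at most $C$ such letters in turn.

**(B)** For every gap $x$, $\sum_jY_j(x)\le(\eta+C\eta^2)Y+C\Lambda$.

For (B) we must check that no marking $\sigma$ arises twice, once by moving a $j$th mark from $x$ and once by moving a $j'$th mark from $x$, with $j<j'$. The first would put $\sigma_{j+1}$ to the right of $x$, and the second would put $\sigma_{j'-1}$ to its left. This forces $j'=j+1$. But then the first puts more than $R$ letters $z_{j+1}$ between $x$ and $\sigma_{j+1}$, and the second fewer than $R$.

Let $X=\sum_\sigma w(\sigma)e^{\eta\{s(\sigma)-\theta\}}$, so that $|X-\Xi|\le\Lambda$. Every marking of negative weight uses a $t$-letter. So (A) gives, with $\Xi_+=\max(\Xi,0)$,
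$$
Y\le(1+C\eta)\,\Xi_++C\Lambda. \tag{7}
$$

**Step 6: moves 3 and 4.** Consider a deletion of two $z$-letters, with $\tau=0$, or an addition, with $\tau=2$. Let $\tau_j\in[-2,\tau]$ be the change in the number of letters $z_j$. Let $x$ be the gap just before the affected block. Keeping $\theta$ fixed for the moment, we bound the increase of $X$ in three parts.

*No mark in the block.* The score changes by $\tau_j$, where the block lies between $\sigma_{j-1}$ and $\sigma_j$. Terms of positive weight increase by at most $(e^{\eta\tau}-1)Y$ in total. By (A), terms of negative weight change by at most $C\eta^2Y+C\Lambda$. This part is thus at most $(\tau\eta+C\eta^2)Y+C\Lambda$.

*Exactly one mark, the $j$th, in the block.* Fix the other marks, and let $\sigma^x$ be the marking of the old word with its $j$th mark at $x$. All the scores concerned, before and after the move, are within $C$ of $s(\sigma^x)$. The sum of the factors available to the $j$th mark changes by $(\tau_j+\tau_{j+1})/2$. The contribution therefore changes by
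$$
w(\sigma^x)\,e^{\eta\{s(\sigma^x)-\theta\}}\Big\{\frac{\tau_j+\tau_{j+1}}2+O(\eta)\Big\}.
$$
By (A), the total is at most $(\tau+C\eta)\sum_jY_j(x)+C\Lambda$. By (B), this is at most $(\tau\eta+C\eta^2)Y+C\Lambda$.

*Two or more marks in the block.* These markings are tight, and contribute at most $C\Lambda$.

Altogether, $X$ increases by at most $(2\tau\eta+C\eta^2)Y+C\Lambda$. The move also raises $\theta$ by exactly $2\tau$, which multiplies $X$ by $e^{-2\tau\eta}$. By (7) the terms of first order in $\eta$ cancel, and
$$
\Xi_+^{\rm new}\le(1+C\eta^2)\,\Xi_++C\Lambda.
$$

A deletion of two $t$-letters only removes markings that use them. By (A) and (7), it gives $\Xi_+^{\rm new}\le(1+C\eta)\Xi_++C\Lambda$.

**Step 7: conclusion.** The first of these two inequalities is used at most $CK$ times, and the second at most $C$ times. With Step 4 and (7), we obtain at every moment
$$
Y\le CK\Lambda\,e^{CK\eta^2}\le K^C.
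$$

Take gaps that attain $Q$. If they are tight, then $Q\le\theta$ by (6). Otherwise, move the $j$th gap to the nearest letter $z_j$ or $z_{j+1}$ on its left, for each $j$. This gives a marking of weight $2^{1-n}$ and score at least $Q-n$. Hence $2^{1-n}e^{\eta(Q-n-\theta)}\le K^C$.

In either case $Q\le\theta+C\eta^{-1}\log K$. Both $R$ and $\eta^{-1}\log K$ are $O(\sqrt{K\log K})$, so (4) holds. ∎
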